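# Nonparametric Bayes Classification on Manifolds Can Be Pointwise Inconsistent from Dimension Three On

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Bhattacharya and Dunson classify features on a compact manifold using a Dirichlet process kernel mixture. They prove $L^1$ consistency of the classification function and leave pointwise consistency open. We show that it can fail under all of their assumptions. We consider smooth radial kernels with at most Gaussian tails, and light-tailed generalized gamma priors on the precision, including their sample size dependent gamma prior. Let $d$ be the dimension of the manifold and $m$ the least order of a zero of the kernel's Fourier transform. If $d\ge 2m+1$, then for a Baire generic continuous positive density, the posterior log odds at each point of a dense set are wrong by a fixed amount along a subsequence of sample sizes. If $d\le2$, the posterior is uniformly consistent at every continuous positive density. For Gaussian kernels multiplied by a positive polynomial, the same holds whenever $d\le 2m$, so the threshold is exact in that class. In particular, on spheres of dimension at least three, arbitrarily small perturbations of the von Mises-Fisher kernel destroy pointwise consistency.

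*Key words and phrases.* Classification; Dirichlet process mixture; Kullback-Leibler projection; Manifold; Posterior inconsistency; Spectral synthesis; Spherical data.

## 1. Introduction

Suppose that a label $Y\in\mathbb Y=\{1,\dots,L\}$, $L\ge2$, is to be predicted from a feature $X$ on a compact manifold $\mathbb X$. A model-based classifier estimates $p(y,x)=\Pr(Y=y\mid X=x)$ and evaluates the estimate at the feature of a new subject. What is reported for that subject is the value of the estimate at a single point, and one would like this value to be consistent.

Bhattacharya and Dunson [2] model the joint density of $(X,Y)$ by a Dirichlet process (DP) mixture of product kernels. Building on [3], they prove that the posterior of $p$ is $L^1$ consistent, with respect to any bounded weight, whenever the true density is continuous and positive. After their Corollary 2.4, they observe that pointwise consistency looks plausible but does not follow, since the speed of convergence may vary with the weight. We show that the pointwise statement is false under their assumptions.

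Earlier work on losses stronger than $L^1$ has mainly concerned rates for smooth densities. [7], [4] and [13] obtain supremum norm rates for several types of prior, and [16] does so for univariate kernel mixtures. [9] explain why the usual testing argument is not adequate for this loss. On the negative side, [5] shows that inconsistency is generic in the sense of Baire category on a countable sample space, [1] construct a prior with Kullback-Leibler (KL) support that is not $L^1$ consistent, and [12] show that DP mixtures are inconsistent for the number of components. We know of no earlier example of a DP location mixture that is $L^1$ consistent, but pointwise inconsistent, at a continuous positive density.

The failure found here is a bias. A uniformly small oscillation of the true density is focused by the kernel into an error of fixed size at one point. Focusing is familiar for spherical partial Fourier integrals in dimension three and higher ([14]). For mixtures there is an obstacle to it, because the mixing measure must remain positive. Whether the obstacle can be passed depends on the boundedness of the Fourier transforms of radial derivatives of surface measure on a sphere. Such a bounded transform is the basis of Laurent Schwartz's counterexample to spectral synthesis in $\mathbb R^3$ ([15]; see [8] for the plane and [19] for higher dimensions). We borrow those functions and use them as mixing densities.

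In §2 we specify the model and state the inconsistency theorem and its converse. §3 specializes the results to the sphere, and §4 discusses their scope. All proofs are in the Appendix (§5).

## 2. Pointwise Behavior of Nonparametric Bayes Classification

**2.1. Kernel mixture model.** Let $\mathbb X$ be a compact connected smooth Riemannian manifold of dimension $d$, without boundary, isometrically embedded in a Euclidean space. Write $\rho$ for chord distance and $V$ for volume. As in [2], the joint density is modeled by

$$f(x,y;P,\kappa)=\int_{\mathbb X\times S_{L-1}}\nu_y\,K(x;\mu,\kappa)\,P(d\mu\,d\nu),\tag{2.1}$$

where $S_{L-1}$ is the probability simplex, and $p(y,x)=f(x,y)/\sum_jf(x,j)$. We use radial kernels

$$K(x;\mu,\kappa)=\frac{\Psi\{\kappa\rho^2(x,\mu)/2\}}{c(\mu,\kappa)},$$

with $c(\mu,\kappa)$ chosen to make $K(\cdot;\mu,\kappa)$ a density with respect to $V$. Our assumptions are the following.

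**B1:** $\Psi$ is non-negative and $C^\infty$ on $[0,\infty)$, $\Psi(0)>0$, and for some $c>0$, $\Psi$ and each of its derivatives is $O(e^{-ct})$.

**B2:** $P\sim DP\{w_0P_{01}\otimes\mathrm{Diri}(\mathbf a)\}$ independently of $\kappa$, where $P_{01}$ has a density with respect to $V$ that is bounded away from zero.

**B3:** At sample size $n$, $\kappa$ has density proportional to $\kappa^{\alpha-1}\exp(-b_n\kappa^\gamma)$, with $\alpha,\gamma>0$. Here $b_n/n\to0$, and $b_n\ge n^{1-a_0\gamma}$ for large $n$, for some $0<a_0<2/(3d)$.

REMARK 2.1. Assumption **B3** covers the gamma prior with rate $b_n=bn/(\log n)^{b'}$, $b,b'>0$, proposed after Theorem 2.5 of [2]. It also covers fixed priors, $b_n=b$, with $\gamma>3d/2$. The kernels above satisfy conditions A1, A2 and A6-A8 of [2] with the same exponents as the von Mises-Fisher kernel (§5.1), and the prior has full support. Hence, for a fixed prior with $\gamma>d(d+2)/2$ and a continuous positive true density, all of A1-A9 in [2] hold.

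Scale $\Psi$ so that $k(z)=\Psi(|z|^2/2)$ is a probability density on $\mathbb R^d$, and write

$$\hat k(\xi)=\int e^{-i\xi\cdot z}k(z)\,dz=F(|\xi|).$$

The function $F$ is even and entire, with $F(0)=1$. Define

$$m=\text{the least order of a zero of }F\text{ in }(0,\infty),$$

with $m=\infty$ if there is no such zero.

**2.2. Failure of pointwise consistency.** Let $\mathcal C$ be the set of continuous, strictly positive densities on $\mathbb X\times\mathbb Y$, with the supremum metric. It is an open subset of a complete metric space, so Baire's theorem applies to it. The training data $(\mathbf x_n,\mathbf y_n)$ are iid from $f_t\in\mathcal C$, whose classification function is $p_t$. For $y\ne y'$, the error in the log odds at $x$ is

$$\Delta_{yy'}(x)=\log\frac{p(y,x)}{p(y',x)}-\log\frac{p_t(y,x)}{p_t(y',x)}.$$

THEOREM 2.1. *Assume **B1-B3** and $d\ge2m+1$. There is a constant $c_0>0$, depending only on $k$, with the following property. Given a countable set $S\subset\mathbb X$, there is a dense $G_\delta$ set $\mathcal R\subset\mathcal C$ such that each $f_t\in\mathcal R$ has a dense $G_\delta$ set of points $x$, containing $S$, at which, for every $y\ne y'$,*

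$$\Pi\{\Delta_{yy'}(x)>c_0\mid\mathbf x_{n_j},\mathbf y_{n_j}\}\longrightarrow1\quad a.s.$$

*along a non-random sequence $n_j\to\infty$ that depends on $f_t,x,y,y'$.*

Since $y$ and $y'$ can be exchanged, the posterior errs in both directions. The size $c_0$ of the error is the same for all the priors allowed, and for true densities arbitrarily close to the uniform one. The error is inherited by the posterior mean $\hat p_n$ of $p$.

COROLLARY 2.2. *For $f_t$ and $x$ as in Theorem 2.1, almost surely $\hat p_n(\cdot,x)$ does not converge to $p_t(\cdot,x)$. If $L=2$ and the true log odds at $x$ lie in $(-c_0,c_0)$, then almost surely the rule that maximizes $\hat p_n(\cdot,x)$ returns each label infinitely often.*

**2.3. Sharpness of the threshold.** Since $m\ge1$, Theorem 2.1 requires $d\ge3$. The next result shows that dimension three cannot be lowered, and that the bound $2m+1$ is exact in a class of kernels in which every value of $m$ occurs (Proposition 3.1).

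THEOREM 2.3. *Assume **B1-B3** and one of the following:*

*(a) $d\le2$;*

*(b) $\Psi(t)=q(t)e^{-t}$ for a polynomial $q$ that is positive on $[0,\infty)$, and $d\le2m$.*

*Then for every $f_t\in\mathcal C$ and $\epsilon>0$,*

$$\Pi\Big\{\sup_{x,y}|f(x,y)-f_t(x,y)|+\sup_{x,y}|p(y,x)-p_t(y,x)|<\epsilon\ \Big|\ \mathbf x_n,\mathbf y_n\Big\}\longrightarrow1\quad a.s.$$

Thus, for the profiles $q(t)e^{-t}$ and the priors in **B2-B3**, pointwise consistency throughout $\mathcal C$ and uniform consistency throughout $\mathcal C$ are each equivalent to $d\le2m$.

**2.4. Reduction to a projection problem.** Both theorems rest on the fact that the posterior nearly minimizes a penalized KL divergence. Concentration near a KL projection is well known ([10]). We need it with an error smaller than the volume $\kappa^{-d/2}$ occupied by one kernel, and uniformly in $f_t$.

For a finite measure $G$ and a function $\phi$ on $\mathbb X$, put

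$$K_\kappa G(x)=\int K(x;\mu,\kappa)\,G(d\mu),\qquad K^*_\kappa\phi(\mu)=\int K(x;\mu,\kappa)\phi(x)\,V(dx),$$

and $K_\kappa\phi=K_\kappa(\phi V)$. Let $\mathcal G_\kappa=\{K_\kappa G:G\ge0\}$. Define

$$D(s,s')=s\log(s/s')-s+s',\qquad I(\phi,g)=\int D(\phi,g)\,dV.$$

We regard functions on $\mathbb X\times\mathbb Y$ as $L$-tuples of functions on $\mathbb X$, and sum $I$ over the coordinates. Set

$$\Phi_n(f_t)=\inf\big\{I(f_t,g)+b_n\kappa^\gamma/n:\ \kappa>0,\ g\in\mathcal G_\kappa^L\big\}.$$

To $(P,\kappa)$ we attach $\tilde f\in\mathcal G_\kappa^L$, given by $\tilde f_y=f(\cdot,y;P,\kappa)+n^{-1}K_\kappa1$. It differs uniformly from (2.1) by $O(1/n)$.

PROPOSITION 2.4. *Assume **B1-B3** and fix $a\in(a_0,2/(3d))$. There is a sequence $\epsilon_n=o(n^{-ad/2})$ such that the sets*

$$E_n=\big\{(P,\kappa):\ \kappa\le n^a,\ \ I(f_t,\tilde f)+b_n\kappa^\gamma/n\le\Phi_n(f_t)+\epsilon_n\big\}$$

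*have the following property. For each $C_0<\infty$ and all large $n$, every $f_t\in\mathcal C$ with $f_t\le C_0$ satisfies $\mathbb E_{f_t}\Pi(E_n^c\mid\mathbf x_n,\mathbf y_n)\le n^{-2}$.*

For fixed $f_t$ we have $\Phi_n(f_t)\to0$, because $K_\kappa\phi\to\phi$ uniformly for continuous $\phi$. So all the posteriors in Theorem 2.1 are $L^1$ consistent.

The threshold has the following informal explanation. Magnify a neighborhood of a point by $\kappa^{1/2}$. To first order, a mixture is a best fit if convolution with $k$ annihilates its residual. When $F(\lambda_0)=0$, the spherical wave $Z$ of frequency $\lambda_0$ is such a residual. It equals one at the origin and decays at infinity, so a small and distant disturbance of the truth can sustain it. But the fit $1+AZ$, with $A$ a small constant, must itself be a mixture. This calls for a solution of $k*W=Z$ with $1+AW\ge0$. The natural solution oscillates with amplitude $|z|^{m-(d-1)/2}$, which is bounded exactly when $d\ge2m+1$.

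## 3. Application to the unit sphere $S^d$

On $S^d$ we have $\rho^2(x,\mu)/2=1-x'\mu$, so $\Psi(t)\propto e^{-t}$ gives the von Mises-Fisher (vMF) kernel. For it $m=\infty$, and Theorem 2.3 applies in every dimension. Consider the perturbation

$$K_\varepsilon(x;\mu,\kappa)\propto\{1+\varepsilon\kappa(1-x'\mu)\}\exp(\kappa x'\mu),\qquad0<\varepsilon\le1.\tag{3.1}$$

This kernel is analytic, positive, symmetric in $x$ and $\mu$, and decreasing in their distance. Its total variation distance from the vMF kernel is $O(\varepsilon)$, uniformly in $\mu$ and $\kappa$.

PROPOSITION 3.1. *Assume **B2-B3**.*

*(a) For each $\varepsilon\in(0,1]$, the posterior with kernel (3.1) is uniformly consistent throughout $\mathcal C$ on $S^1$ and $S^2$. On $S^d$, $d\ge3$, the conclusion of Theorem 2.1 holds.*

*(b) For all positive integers $d$ and $m_0$, there is a polynomial $q$, positive on $[0,\infty)$, for which $\Psi(t)=q(t)e^{-t}$ has $m=m_0$.*

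REMARK 3.1. The same failure occurs for smoothed uniform and Epanechnikov kernels. The Fourier transforms of those two kernels are Bessel functions divided by powers, and their positive zeros are simple. A simple zero survives radial perturbations of $k$ that are small in $L^1\{(1+|z|)dz\}$. Hence every sufficiently close approximation satisfying **B1** has $m=1$, and Theorem 2.1 applies to it when $d\ge3$.

## 4. Discussion

Conditions A1-A9 of [2] do not distinguish the vMF kernel from (3.1). Their $L^1$ conclusion therefore cannot be improved to a pointwise one without a further hypothesis. The failure is compatible with small average error: the disturbances we construct each produce an error at a prescribed point, on a scale that shrinks with $n$.

The results have three limits. First, the densities in Theorem 2.1 are continuous, and we do not claim that they are Hölder continuous. Second, **B3** excludes a gamma prior with fixed rate, as does A9 in [2] with the vMF exponents. Third, for $d\ge3$ the converse is proved only for the profiles $q(t)e^{-t}$, because it uses control of $F$ at infinity.

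## 5. Appendix

Throughout, $C$ and $c$ are positive constants that may change from line to line, $B(x,h)$ is a ball, $\langle z\rangle=(1+|z|^2)^{1/2}$ and $k_t(z)=t^{d/2}k(t^{1/2}z)$. For a cutoff function $\zeta$ we write $\zeta_R=\zeta(\cdot/R)$. For a measure $\Gamma\ge0$ on $\mathbb R^d$, let $\|\Gamma\|=\sup_z\Gamma\{B(z,1)\}$.

**5.1. Kernel estimates and rescaling.** In normal coordinates at $\mu$, chord distance is asymptotic to Euclidean distance and the volume density tends to one, uniformly in $\mu$. Thus $\kappa^{d/2}c(\mu,\kappa)\to1$ uniformly. For all $\kappa\ge0$ it follows that $c(\mu,\kappa)\asymp(1+\kappa)^{-d/2}$, that $K_\kappa1\asymp1$, and that

$$K+(1+\kappa)^{-1/2}(|\nabla_xK|+|\nabla_\mu K|)+|\partial_\kappa K|\le C(1+\kappa)^{d/2}e^{-c\kappa\rho^2(x,\mu)}.\tag{5.1}$$

This gives A6 and A7 of [2] with $a_1=d/2+1$ and $a_2=d/2$. Conditions A1 and A8, with $a_3=d$, are immediate.

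LEMMA 5.1. *Let $h\to0$ along a sequence, let $\kappa h^2\to t\in(0,\infty)$, and let $x_h\in\mathbb X$. Identify the tangent space at $x_h$ isometrically with $\mathbb R^d$, and put $\iota(z)=\exp_{x_h}(hz)$ for $h|z|$ less than half the injectivity radius.*

*(a) Suppose $\sup_xG_h\{B(x,h)\}=O(h^d)$. Then the functions $K_\kappa G_h$ are uniformly bounded and have Lipschitz constants $O(1/h)$. Along a subsequence, the pullbacks of $h^{-d}G_h$ converge vaguely to some $\Gamma$ with $\|\Gamma\|<\infty$, and $(K_\kappa G_h)\circ\iota\to k_t*\Gamma$ locally uniformly.*

*(b) If $\phi_h$ are uniformly bounded and $\phi_h\circ\iota\to\phi$ locally uniformly, then $(K_\kappa\phi_h)\circ\iota$ and $(K^*_\kappa\phi_h)\circ\iota$ converge locally uniformly to $k_t*\phi$.*

*(c) The hypothesis of (a) holds if $\int(\sqrt{K_\kappa G_h}-\sqrt{\phi_h})^2dV=O(h^d)$ for some uniformly bounded $\phi_h\ge0$.*

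PROOF. The pullback of $h^{-d}V$ has density tending to one, and $h^dK(\iota z;\iota z',\kappa)\to k_t(z-z')$, both locally uniformly. A ball of radius $jh$ is covered by $O(j^d)$ balls of radius $h$. With (5.1), this gives the bounds in (a), and shows that points at distance more than $Rh$ contribute uniformly little to the integrals when $R$ is large. Vague compactness now gives (a), and (b) follows in the same way. For (c), use $G_h\{B(x,h)\}\le C\int_{B(x,2h)}K_\kappa G_h\,dV$. $\square$

The centers $x_h$ are arbitrary. Hence (b) implies that $K_\kappa\phi\to\phi$ and $K_\kappa^*\phi\to\phi$ uniformly for continuous $\phi$, which includes A2. We also use the elementary relations

$$(\sqrt s-\sqrt{s'})^2\le D(s,s')\le(s-s')^2/s',\tag{5.2}$$

$$I(\phi,g)=I\{\phi,(1-v)g\}+\int\phi\log(1-v)\,dV+\int vg\,dV,\tag{5.3}$$

the second for any continuous $v<1$.

**5.2. Proof of Proposition 2.4.** Choose $\sigma>0$ with $3ad/2+\sigma<1$. Put $N=\lceil n^{ad/2+\sigma}\rceil$, $r_n=(\log n)^2(N/n)^{1/2}$ and $\epsilon_n=5r_n$. Then $\epsilon_n=o(n^{-ad/2})$. Constants in this proof depend on $f_t$ only through $C_0$.

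*Discretization.* We match moments as in [6]. Let $\kappa\le n^a$ and let $G$ have bounded mass. Divide $\mathbb X$ into $O(n^{ad/2+\sigma/2})$ cells of diameter at most $n^{-a/2-\sigma/(2d)}$. Fix an integer $r$. By Carathéodory's theorem, on each cell $G$ can be replaced by a bounded number of atoms, preserving its mass and the integrals of $\mu^\beta/c(\mu,\kappa)$ for all ambient monomials $\mu^\beta$ of degree less than $r$.

The ambient derivatives of order $r$ of $\mu\mapsto\Psi(\kappa|x-\mu|^2/2)$ are $O(\kappa^{r/2})$. So $K_\kappa G$ changes by $O(n^{ad/2-r\sigma/(2d)})$. With $r$ large, at most $N$ atoms achieve uniform error $n^{-3}$.

Round the atoms, the weights and $\kappa$ to grids of mesh $n^{-C}$ and apply (5.1). It follows that the class of all $\tilde f$ with $\kappa\le n^a$ has a uniform $n^{-2}$-net of size at most $\exp(CN\log n)$. Its members lie between $c/n$ and $n^C$. By Hoeffding's inequality, outside an event of probability $n^{-3}$,

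$$\sup_{P,\ \kappa\le n^a}\Big|\frac1n\sum_i\log\tilde f(x_i,y_i)-\int f_t\log\tilde f\Big|\le r_n.\tag{5.4}$$

*Denominator.* We use the unnormalized prior density $\kappa^{\alpha-1}e^{-b_n\kappa^\gamma}$. Let $(g^*,\kappa^*)$ attain $\Phi_n=\Phi_n(f_t)$ within $1/n$. Rescaling $g^*$ to have total mass one does not increase $I(f_t,g^*)$. So we may take $g^*$ of the form (2.1), with $\nu$ concentrated on the vertices of the simplex. Since $\Phi_n\le C$, we have $\kappa^*\le Cn^{a_0}$.

The associated $\tilde g^*$ has mass $1+O(1/n)$. Normalize it and discretize it with at most $LN$ atoms. In the stick-breaking representation [17], require the corresponding initial fractions and atoms of $P$ to lie within $n^{-C}$ of those of this discrete measure (compare [16]). By **B2**, each of these independent requirements has probability at least $n^{-C'}$. Also require $\kappa\in[\kappa^*,\kappa^*+n^{-C}]$.

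For large $C$, these requirements imply $f(\cdot,\cdot;P,\kappa)\ge\{1-O(1/n)\}\tilde g^*$ and $b_n\kappa^\gamma\le b_n(\kappa^*)^\gamma+1$. Now use (5.4), $\tilde g^*\ge g^*$ and $N\log n=o(nr_n)$. The denominator of the posterior is at least

$$\exp\Big\{n\Big(\int f_t\log f_t-\Phi_n-2r_n\Big)\Big\}\ge e^{-Cn}.\tag{5.5}$$

*Numerator.* We have $f\le\tilde f$ and $\int f_t\log\tilde f=\int f_t\log f_t-I(f_t,\tilde f)+O(1/n)$. By (5.4), the set $E_n^c\cap\{\kappa\le n^a\}$ contributes at most

$$n^C\exp\Big\{n\Big(\int f_t\log f_t-\Phi_n-4r_n\Big)\Big\}.$$

By Markov's inequality for the integrated likelihood ratio, outside another event of probability $n^{-3}$ the set $\{\kappa>n^a\}$ contributes at most

$$n^3C_0^n\int_{n^a}^\infty\kappa^{\alpha-1}e^{-b_n\kappa^\gamma}d\kappa\le\exp(-n^{1+c}),$$

because $b_nn^{a\gamma}\ge n^{1+(a-a_0)\gamma}$. Comparison with (5.5) proves the proposition. $\square$

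**5.3. Proof of Theorem 2.1.** Let $\lambda_0>0$ be a zero of $F$ of order $m$. Let $Z_\lambda(z)$ be the average of $e^{i\lambda u\cdot z}$ over unit vectors $u$. It is real, and $k*Z_\lambda=F(\lambda)Z_\lambda$. Put

$$Z=Z_{\lambda_0},\qquad W=\frac{\partial_\lambda^mZ_\lambda|_{\lambda=\lambda_0}}{F^{(m)}(\lambda_0)}.$$

Differentiating $m$ times in $\lambda$ gives

$$k*Z=0,\qquad k*W=Z,\qquad|Z|\le Z(0)=1.$$

The Fourier transform of a smooth density on the unit sphere of $\mathbb R^d$ is $O(|z|^{-(d-1)/2})$ ([18], Chapter VIII). Hence $Z=O(|z|^{-(d-1)/2})$ and $W=O(|z|^{m-(d-1)/2})$ at infinity. Since $d\ge2m+1\ge3$, $W$ is bounded and $Z\in L^4$.

Fix a real $A$ with $0<|A|\le1/8$ and $|A|\,\|W\|_\infty\le1/2$. The first lemma produces a mixing density $1+H$ and a residual $v$ that nearly satisfy the optimality conditions for a mixture likelihood ([11]).

LEMMA 5.2. *For every $\eta>0$ there are continuous compactly supported functions $v$ and $H\ge-1$ on $\mathbb R^d$ such that*

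*(i) $\|v-AZ\|_\infty<\eta$ and $\|k*H-AZ\|_\infty<\eta$;*

*(ii) $\inf_z\langle z\rangle^{d+1}(k*v)(z)>-A^4$;*

*(iii) $\int(k*v)(1+H)\,dz<A^4$.*

PROOF. Let $0\le\zeta\le1$ be smooth, compactly supported and equal to one on the unit ball. Put $H_1=A\zeta_RW$, so that $|H_1|\le1/2$. Boundedness of $W$ gives $k*H_1=A\zeta_RZ+O(1/R)$ uniformly. As $Z$ vanishes at infinity, we can fix $R$ with $\|k*H_1-AZ\|_\infty<\eta/2$.

We will take

$$1+H=(1+H_1)\{1-\zeta_{R'}+\zeta_{R'}\,\omega(\Lambda z_1)\},\tag{5.6}$$

where $R'\ge1$ and $\omega\ge0$ is continuous and $2\pi$-periodic with mean one. The function $\omega-1$ has a primitive bounded by $2\pi$. Integration by parts therefore gives $\|k*(H-H_1)\|_\infty\le C/\Lambda$, with $C$ independent of $R'$ and $\omega$. So the second half of (i) holds for all large $\Lambda$.

*Choice of $\Lambda$.* With $e_1$ the first coordinate vector, consider the symmetric open sets

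$$O_j=\{\xi:\hat k(\xi+j\Lambda e_1)\,\hat k(\xi-j\Lambda e_1)\ne0\},\qquad j=1,2.$$

If some $\xi$ with $|\xi|=\lambda_0$ lies in neither, there are zeros $\lambda,\lambda'$ of $F$ and signs $s,s'$ such that

$$\lambda^2=\lambda_0^2+\Lambda^2+2s\Lambda\xi_1,\qquad\lambda'^2=\lambda_0^2+4\Lambda^2+4s'\Lambda\xi_1.$$

Then $(4-2ss')\Lambda^2=\lambda'^2-2ss'\lambda^2-(1-2ss')\lambda_0^2$. Since $F$ has countably many zeros, this confines $\Lambda$ to a countable set. We can thus fix a large $\Lambda$ such that $O_1\cup O_2$ covers the sphere $|\xi|=\lambda_0$ and $F(\Lambda)\ne0$. In particular, $O_1$ contains a closed ball $B_0$ about the origin.

Choose real even Schwartz functions $\varphi_1,\varphi_2$ with $\hat\varphi_j\in C_c^\infty(O_j)$ and $\hat\varphi_1+\hat\varphi_2=1$ near that sphere. Choose a real even Schwartz function $\ell$ with $\hat\ell=1/\hat k$ on the compact sets

$$(B_0\cup\operatorname{supp}\hat\varphi_1)\pm\Lambda e_1,\qquad\operatorname{supp}\hat\varphi_2\pm2\Lambda e_1.$$

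This is possible because $\hat k$ has no zero on them.

*The residual.* Let $\chi$ be a Schwartz function with $0\le\chi\le\chi(0)=1$ and $\hat\chi$ supported in the unit ball. Put

$$v_0=AZ\chi_T,\qquad u_j=\varphi_j*k*v_0,\qquad\vartheta=\|u_1\|_\infty+\|u_2\|_\infty.$$

As $T\to\infty$, $v_0\to AZ$ uniformly, and so $\vartheta\to0$ because $k*Z=0$. Also $\hat v_0$ is supported within $1/T$ of the sphere, so $k*v_0=u_1+u_2$ for large $T$.

For $T'$ so large that $\widehat{\chi_{T'}}$ is supported in $B_0$, let $u_0=16\vartheta\,k*\chi_{T'}$ and

$$v_1=v_0+16\vartheta\chi_{T'}-\ell*\{(u_0+u_1)\cos\Lambda z_1+u_2\cos2\Lambda z_1\}.$$

This is a Schwartz function, and $\|v_1-v_0\|_\infty\le C\vartheta$ with $C$ independent of $T$ and $T'$. Fix $T$ so large that $\|v_1-AZ\|_\infty<\eta$ for all such $T'$. By the choice of $\ell$,

$$w:=k*v_1=(u_0+u_1)(1-\cos\Lambda z_1)+u_2(1-\cos2\Lambda z_1).$$

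For large $T'$ we have $u_0\ge4\vartheta$ on $|z|\le cT'$. Since $1-\cos2s\le4(1-\cos s)$, it follows that $w\ge0$ there. Everywhere, $w\ge-2|u_1|-2|u_2|$, and $u_1,u_2$ are Schwartz functions that do not depend on $T'$. So we can fix $T'$ such that $v_1$ satisfies (ii).

The function $w$ vanishes on the hyperplanes $\Lambda z_1\in2\pi\mathbb Z$. Choose $R'$ so that $\int|w|(1-\zeta_{R'})<A^4/4$. The integral $\int\zeta_{R'}\omega(\Lambda z_1)\,dz$ is bounded independently of $\omega$. Taking $\omega$ supported close enough to $2\pi\mathbb Z$ therefore gives $\int|w|\zeta_{R'}\omega(\Lambda z_1)\,dz<A^4/4$. By (5.6), $v_1$ satisfies (iii).

Finally, $v_1\zeta_{R''}\to v_1$ as $R''\to\infty$ in the norm $\sup\langle z\rangle^{d+1}|\cdot|$, in which convolution with $k$ is bounded. Take $v=v_1\zeta_{R''}$ with $R''$ large. $\square$

The next lemma places this configuration in one class. On its own that would not suffice, since the posterior could choose a precision at which the wave is harmless. We use a second class to hold the shared precision in place.

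LEMMA 5.3. *There is $c_0>0$, depending only on $k$, with the following property. Let $f^0\in\mathcal C$, $x_0\in\mathbb X$, $y\ne y'$ and $\eta>0$. For all large $n$ there is $f^{(n)}\in\mathcal C$ with $\|f^{(n)}/f^0-1\|_\infty\le5\eta$ such that, when $f_t=f^{(n)}$, every $(P,\kappa)\in E_n$ has $\Delta_{yy'}(x_0)>c_0$.*

PROOF. Relabel so that $\{y,y'\}=\{1,2\}$ and $p_1:=f_1^0(x_0)\le p_2:=f_2^0(x_0)$. The size of $A$, depending only on $k$, and its sign will be specified at the end. We may assume $\eta\le A^2$.

*Step 1: constants.* Take $v,H$ from Lemma 5.2, and a continuous compactly supported $U$ with $0\le U\le A^2Z^2$ and $\|U-A^2Z^2\|_\infty<\eta$. Put

$$\bar f=(1-v)(1+k*H)+U,\qquad M=p_1\int\bar f\log(1-v)\,dz,\qquad C_1=2\|Z\|_4^4+1.$$

By (i), $|\bar f-1|\le4\eta$ and $|v|,|k*H|\le1/4$. By (ii) and continuity, there is $\tau\in(0,1/2)$ such that

$$k_t*v\ge-A^4\langle z\rangle^{-d-1}\qquad(|t-1|\le\tau).\tag{5.7}$$

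Choose $Q\ge1$, and then $\tau'\in(0,\tau)$, so that

$$Q\{(1+\tau)^\gamma-1\}>M+C_1p_1A^4,\qquad Q\{1-(1-\tau')^\gamma\}\le p_1A^4.\tag{5.8}$$

Let $\Lambda'$ be the largest maximizer of $|F|$ on $[2\pi\|\partial_1k\|_1/\eta,\infty)$. It exists because $F$ is analytic, is not identically zero, and vanishes at infinity. Choose a continuous $2\pi$-periodic $\omega'\ge0$ of mean one, so concentrated near $2\pi\mathbb Z$ that the mean $\varpi$ of $\omega'(s)\cos s$ satisfies

$$\varpi|F(\Lambda')|>\sup\{|F(\lambda)|:\lambda\ge\Lambda'(1-\tau')^{-1/2}\}.\tag{5.9}$$

Let $\theta$ be geodesic distance from $x_0$. Fix smooth functions $0\le\psi_0\le\psi_1\le1$, supported in a closed annulus about $x_0$ on which $\theta$ is smooth, with $\psi_0\not\equiv0$ and $\psi_1=1$ on the support of $\psi_0$.

*Step 2: the density.* Define $h=h_n\to0$ by $b_n/n=Qh^{d+2\gamma}$, and let $\kappa_*=h^{-2}$. By **B3**, $\kappa_*\le n^a$ for large $n$, so $\epsilon_n=o(h^d)$. Let $\iota$ be the chart of Lemma 5.1 at $x_0$. Transport $v,H,U$ by $\iota$ to functions $v^h,H^h,U^h$ on $\mathbb X$, equal to zero off the chart. Define

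$$g_1^*=K_{\kappa_*}\{f_1^0(1+H^h)\},\qquad f_1=(1-v^h)g_1^*+p_1U^h,$$

$$f_2=K_{\kappa_*}\big[f_2^0\{1-\psi_1+\psi_1\,\omega'(\Lambda'\theta/h)\}\big],\qquad f_j=K_{\kappa_*}f_j^0\quad(j\ge3).$$

By Lemma 5.1(b), $f_1\circ\iota\to p_1\bar f$ and $f_2\circ\iota\to p_2$ locally uniformly. Applying the same lemma at other centers $x_h$ gives two further facts. First, $f_1(x_h)/f_1^0(x_h)\to1$ if $\rho(x_h,x_0)/h\to\infty$. Second, since $|\nabla\theta|=1$, every limit point of $|f_2(x_h)/f_2^0(x_h)-1|$ is at most

$$\sup_s\Big|\int k(z)\{\omega'(\Lambda'z_1+s)-1\}\,dz\Big|\le2\pi\|\partial_1k\|_1/\Lambda'\le\eta.$$

Hence $\limsup_n\max_j\|f_j/f_j^0-1\|_\infty\le4\eta$. Averaging the periodic factor in geodesic polar coordinates shows that $\sigma_n=\sum_j\int f_j\,dV\to1$. So $f^{(n)}=(f_1,\dots,f_L)/\sigma_n$ is within the required distance of $f^0$.

*Step 3: an upper bound.* Apply (5.3) to $(f_1,g_1^*,v^h)$ and divide by $h^d$. By (5.2), the first term has upper limit at most $2p_1\int U^2\le2p_1A^4\|Z\|_4^4$. The second tends to $M$. The third tends to

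$$p_1\int v(1+k*H)\,dz=p_1\int(k*v)(1+H)\,dz<p_1A^4.$$

Now take any $(P,\kappa)\in E_n$ along any subsequence. Put $g_j=\sigma_n\tilde f_j=K_\kappa G_j$ and $t_n=\kappa h^2$. In the definition of $\Phi_n$, use the candidate $(g_1^*,f_2,\dots,f_L)/\sigma_n$ with precision $\kappa_*$. Since $I$ is homogeneous of degree one,

$$h^{-d}\sum_jI(f_j,g_j)+\sigma_nQt_n^\gamma\le M+Q+C_1p_1A^4+o(1).\tag{5.10}$$

By (5.8), $t_n\le1+\tau$ eventually. Pass to a subsequence with $t_n\to t$.

*Step 4: $t>1-\tau'$.* By (5.10) and (5.2), $\|g_2-f_2\|_1\to0$, so $G_2$ has bounded mass. Let $\psi=\psi_0\cos(\Lambda'\theta/h)$. If $t>0$, Lemma 5.1(b) at arbitrary centers gives

$$\|K_\kappa^*\psi-F(\Lambda't^{-1/2})\psi\|_\infty\to0.\tag{5.11}$$

The same relation for $\kappa_*$, followed by periodic averaging, yields

$$\int\psi f_2\,dV\to\varpi F(\Lambda')\int\psi_0f_2^0\,dV\ne0.\tag{5.12}$$

Therefore $\int\psi g_2\,dV=\int K_\kappa^*\psi\,dG_2$ has the same limit.

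If $t=0$, integration by parts along $\nabla\theta$ and (5.1) give $\|K_\kappa^*\psi\|_\infty\le Ch(1+\kappa)^{1/2}\to0$. This contradicts (5.12). If $0<t\le1-\tau'$, then

$$\int\psi_0\,dG_2=\int\psi_0g_2\,dV+o(1)\to\int\psi_0f_2^0\,dV.$$

So (5.11) bounds the upper limit of $|\int\psi g_2\,dV|$ by $|F(\Lambda't^{-1/2})|\int\psi_0f_2^0\,dV$. This contradicts (5.9) and (5.12).

*Step 5: the value at $x_0$.* From here on, constants depend only on $k$. By (5.10) and Lemma 5.1(a),(c), along a further subsequence

$$g_j\circ\iota/p_j\to\bar g_j=k_t*\Gamma_j\qquad(j=1,2)$$

locally uniformly, with $\|\Gamma_j\|<\infty$. Put

$$\mathcal E_1=\int D\{\bar f,(1-v)\bar g_1\}\,dz,\qquad\mathcal E_2=\int D(1,\bar g_2)\,dz.$$

Insert (5.3) for $(f_1,g_1,v^h)$ into (5.10) and apply Fatou's lemma. Using (5.8), Step 4 and $p_2\ge p_1$, we obtain

$$\mathcal E_1+\mathcal E_2+\int k_t*v\,d\Gamma_1\le(C_1+1)A^4.\tag{5.13}$$

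In particular, $\mathcal E_1$ and $\mathcal E_2$ are finite. By (5.2),

$$\|\Gamma_j\|\le C\sup_z\int_{B(z,2)}\bar g_j\le C(1+\mathcal E_j).$$

So by (5.7), the integral in (5.13) is at least $-CA^4(1+\mathcal E_1)$. For small $|A|$ this gives $\mathcal E_1+\mathcal E_2\le CA^4$ and $\|\Gamma_j\|\le C$. Hence each $\bar g_j$ and its derivatives up to order $2d$ are bounded by $C$.

Now (5.2) and $\|U\|_2\le CA^2$ give $\|\bar g_1-1-k*H\|_2\le CA^2$ and $\|\bar g_2-1\|_2\le CA^2$. Since $\eta\le A^2$, both $u=\bar g_1-1-AZ$ and $u=\bar g_2-1$ have $L^2$ norm at most $CA^2$ on the unit ball. Integrate $u$ against a bump supported in $B(0,s)$, with integral one and vanishing moments of orders $1,\dots,2d-1$. Taylor's formula gives

$$|u(0)|\le Cs^{-d/2}A^2+Cs^{2d}.$$

With $s=|A|^{1/d}$, this is at most $C|A|^{3/2}$.

Thus $\bar g_1(0)=1+A+O(|A|^{3/2})$ and $\bar g_2(0)=1+O(|A|^{3/2})$, while $\bar f(0)=1+O(A^2)$. Since $\tilde f$ differs from (2.1) by $O(1/n)$,

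$$\Delta_{12}(x_0)\to\log\frac{\bar g_1(0)}{\bar g_2(0)\bar f(0)}=A+O(|A|^{3/2}).$$

Fix $|A|$ so small that the remainder is at most $|A|/4$, and let $c_0=|A|/2$. Take $A>0$ if $(y,y')=(1,2)$ and $A<0$ otherwise. Every sequence of members of $E_n$ then has a subsequence along which $\Delta_{yy'}(x_0)$ tends to a limit greater than $c_0$. This proves the lemma. $\square$

PROOF OF THEOREM 2.1. We use a category argument in the manner of [5]. For $y\ne y'$, let

$$u_n(f_t,x)=\mathbb E_{f_t}\Pi\{\Delta_{yy'}(x)>c_0\mid\mathbf x_n,\mathbf y_n\}.$$

The posterior is a fixed function of the data. It is carried by continuous positive densities, because the atoms of $P$ are almost surely dense. So by Fatou's lemma, $u_n$ is lower semicontinuous on $\mathcal C\times\mathbb X$, and the sets

$$\mathcal U_j^{yy'}=\bigcup_{n\ge j}\{u_n>1-2^{-j}\}$$

are open. By Lemma 5.3 and the uniformity in Proposition 2.4, the section of each of them at any $x_0$ is dense in $\mathcal C$.

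Enlarge $S$ to a countable dense set. Let $\mathcal R$ be the intersection of these sections over all $j$, all $y\ne y'$ and all $x_0\in S$. It is a dense $G_\delta$. For $f_t\in\mathcal R$, the set of $x$ such that $(f_t,x)$ lies in every $\mathcal U_j^{yy'}$ is a $G_\delta$ containing $S$.

For such an $x$ and given $y\ne y'$, choose $n_j\ge j$ with $1-u_{n_j}(f_t,x)<2^{-j}$. The posterior probabilities of $\{\Delta_{yy'}(x)\le c_0\}$ along $n_j$ have summable expectations, so they tend to zero almost surely. $\square$

**5.4. Proof of Corollary 2.2.** Let $R=e^{c_0}p_t(y,x)/p_t(y',x)$. Since $p$ is bounded, Theorem 2.1 gives

$$\liminf_j\{\hat p_{n_j}(y,x)-R\,\hat p_{n_j}(y',x)\}\ge0\quad a.s.$$

The same expression evaluated at $p_t$ is negative, which proves the first claim. Under the additional hypotheses, $R>1$ for both orderings of the labels. Hence $\liminf_j\hat p_{n_j}(y,x)>1/2$ along the sequence belonging to $(y,y')$, for each $y$. $\square$

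**5.5. Proof of Theorem 2.3.** The main step is a Liouville theorem for the optimality conditions. Its proof adapts the Caccioppoli cutoff argument from elliptic equations.

LEMMA 5.4. *Assume (a) or (b) of Theorem 2.3. Let $\Gamma\ge0$ with $\|\Gamma\|<\infty$, and suppose that $g=k*\Gamma$ is bounded away from zero. If $w=k*(1-1/g)$ is non-negative and vanishes $\Gamma$-almost everywhere, then $g\equiv1$.*

PROOF. Let $r=\lceil d/2\rceil$. For multi-indices $\beta$ with $0<|\beta|=j<r$,

$$|\partial^\beta\hat k(\xi)|\le C|\hat k(\xi)|^{1-j/r}\big(e^{-|\xi|^2/4}\big)^{j/r}.\tag{5.14}$$

In case (a), $r=1$ and there is nothing to prove. In case (b), $\hat k$ is a polynomial in $|\xi|^2$ times $e^{-|\xi|^2/2}$, which gives (5.14) for large $|\xi|$. At a zero of $F$, of order $m'\ge m\ge r$, the left side vanishes to order at least $m'-j$. The right side vanishes to order $m'(1-j/r)\le m'-j$. Elsewhere (5.14) follows by compactness.

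Let $H=\Gamma-dz$, $u=g-1=k*H$, $v=u/g$ and $u_\beta=(z^\beta k)*H$. The functions $u,v,u_\beta$ are bounded. Let $0<\chi\le1$ be smooth, equal to one for $|z|\le1$ and to $|z|^{-d-1}$ for $|z|\ge2$. For $\zeta\in\{\chi,\chi^2\}$ and $|\beta|\le r$,

$$|\partial^\beta\zeta(z+z')|\le C\zeta(z)\langle z'\rangle^{2d+2}.$$

Taylor expansion of $\zeta_R$ therefore gives, for $R\ge1$ and $|\beta|=j<r$,

$$\big|(z^\beta k)*(\zeta_RH)-\zeta_Ru_\beta\big|\le C\zeta_R\Big\{\sum_{j<|\beta'|<r}R^{j-|\beta'|}|u_{\beta'}|+R^{j-r}\Big\}.\tag{5.15}$$

For $0\le j<r$ define the finite quantities

$$S_j=R^{-j}\sum_{|\beta|=j}\|\chi_Ru_\beta\|_2,\qquad T_j=R^{-j}\sum_{|\beta|=j}\|(z^\beta k)*(\chi_RH)\|_2.$$

Put $S_+=\sum_{1\le j<r}S_j$ and $e_R=R^{d/2-r}\le1$. By (5.15),

$$|S_j-T_j|\le C\Big(\sum_{j<i<r}S_i+e_R\Big).\tag{5.16}$$

The signed measure $\chi_RH$ is finite, and $|e^{-|z|^2}*(\chi_RH)|\le C\chi_R$. So (5.14), Plancherel's theorem and Hölder's inequality give

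$$T_j\le CT_0^{1-j/r}e_R^{j/r}\qquad(1\le j<r).$$

Downward induction in (5.16) yields $S_+\le C(\sum_{1\le j<r}T_j+e_R)$. Also $T_0\le S_0+C(S_++e_R)$. By Young's inequality, for every $\epsilon>0$,

$$S_+\le\epsilon S_0+C_\epsilon e_R.\tag{5.17}$$

The hypotheses on $w$ imply

$$\int v\,\{k*(\chi_R^2H)\}\,dz=\int\chi_R^2w\,dH=-\int\chi_R^2w\,dz\le0.$$

Since $uv\ge cu^2$,

$$cS_0^2\le\int|v|\,\big|k*(\chi_R^2H)-\chi_R^2u\big|\,dz.\tag{5.18}$$

By (5.15) and $|v|\le C|u|$, the right side is at most $CS_0(S_++e_R)$. With (5.17) this gives $S_0+S_+\le Ce_R\le C$. Letting $R\to\infty$ shows that $u\in L^2$.

Now split the integral in (5.18) at $|z|=R/2$. On the inner part the integrand is $O(e^{-cR^2})$, because $\chi_R=1$ on $|z|\le R$. The outer part is at most $C\|u1_{\{|z|>R/2\}}\|_2(S_++e_R)$. Both contributions tend to zero, while $S_0\to\|u\|_2$. Hence $u=0$. $\square$

Let $\phi$ be continuous and positive on $\mathbb X$. By scaling, the minimization of $I(\phi,K_\kappa G)$ may be restricted to $G(\mathbb X)=\int\phi\,dV$. Weak compactness and Fatou's lemma then give a minimizer $g_\kappa=K_\kappa G_\kappa$. It satisfies the conditions of [11]:

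$$K_\kappa^*(\phi/g_\kappa)\le1\ \text{ everywhere, with equality }G_\kappa\text{-a.e.}\tag{5.19}$$

Indeed, the inequality follows by adding a small point mass and using monotone convergence. Equality follows by integrating against $G_\kappa$.

LEMMA 5.5. *Under (a) or (b) of Theorem 2.3, $g_\kappa\to\phi$ uniformly as $\kappa\to\infty$.*

PROOF. Let $h=\kappa^{-1/2}$. Since $\Psi(0)>0$, (5.19) and a covering argument give

$$\int_{B(\mu,h)}g_\kappa^{-1}\,dV\le Ch^d\quad\text{for all }\mu.\tag{5.20}$$

Let $B=B(\mu,h)$ and $g_B=K_\kappa(1_BG_\kappa)\le g_\kappa$. By (5.19), (5.1) and (5.20),

$$G_\kappa(B)=\int\frac{\phi g_B}{g_\kappa}\,dV\le C\int\Big(\frac{g_B}{g_\kappa}\Big)^{1/2}dV\le C\{h^{-d}G_\kappa(B)\}^{1/2}h^d.$$

Thus $G_\kappa(B)\le Ch^d$, and Lemma 5.1(a) applies at any sequence of centers.

Let $g=k*\Gamma$ be any resulting limit. By (5.20), $1/g$ is integrable near the origin. This forces $g(0)>0$. In case (a), a smooth non-negative function vanishing at the origin is $O(|z|^2)$, so its reciprocal is not integrable there. In case (b), $\Gamma\ne0$ and $k>0$. As the centers were arbitrary, $g_\kappa$ is bounded away from zero uniformly for large $\kappa$.

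Now take centers $x_h\to x$ and divide $\Gamma$ and $g$ by $\phi(x)$. By Lemma 5.1(b),

$$\{K_\kappa^*(1-\phi/g_\kappa)\}\circ\iota\to k*(1-1/g)$$

locally uniformly. With vague convergence, (5.19) shows that the limit is non-negative and vanishes $\Gamma$-almost everywhere. Lemma 5.4 gives $g\equiv1$, so $g_\kappa(x_h)\to\phi(x)$. Since $\mathbb X$ is compact, the convergence is uniform. $\square$

PROOF OF THEOREM 2.3. By Proposition 2.4, $\Pi(E_n\mid\mathbf x_n,\mathbf y_n)\to1$ almost surely. It suffices to show that $\tilde f_y\to\phi:=f_t(\cdot,y)$ uniformly, for each $y$ and every sequence $(P,\kappa)\in E_n$. Passing to a subsequence, we may assume that $\kappa$ is bounded or tends to infinity.

If $\kappa$ is bounded, the functions $\tilde f_y$ are bounded and equicontinuous. Since $I(\phi,\tilde f_y)\le\Phi_n(f_t)+\epsilon_n\to0$, they converge uniformly to $\phi$.

Suppose $\kappa\to\infty$, and put $h=\kappa^{-1/2}$. Replacing $\tilde f_y$ by $g_\kappa$ gives a candidate for $\Phi_n(f_t)$, so

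$$I(\phi,\tilde f_y)-I(\phi,g_\kappa)\le\epsilon_n=o(h^d).$$

Apply (5.3) with $v=1-\phi/g_\kappa$. By (5.19), $\int v\tilde f_y\,dV\ge0$ and $\int vg_\kappa\,dV=0$. Hence

$$c\int\Big(\sqrt{\tilde f_y}-\sqrt{g_\kappa}\Big)^2dV\le I(\phi,\phi\tilde f_y/g_\kappa)=o(h^d).$$

By Lemma 5.1(a),(c), both $\tilde f_y$ and $g_\kappa$ are bounded and have Lipschitz constants $O(1/h)$. A fixed discrepancy at any point would contribute at least $ch^d$ to the last integral. So $\|\tilde f_y-g_\kappa\|_\infty\to0$, and Lemma 5.5 gives the claim. The assertion for $p$ follows because $f_t$ is bounded away from zero. $\square$

**5.6. Proof of Proposition 3.1.** Let $\varphi$ be the standard normal density on $\mathbb R^d$.

(a) Here $k\propto(1+\varepsilon|z|^2/2)\varphi$, so $F(\lambda)\propto\{1+\varepsilon(d-\lambda^2)/2\}e^{-\lambda^2/2}$. This has a simple zero at $\lambda^2=d+2/\varepsilon$. Thus $m=1$, and Theorems 2.1 and 2.3 apply.

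(b) Take $k=(1+\varepsilon\nabla^2)^{m_0}\varphi$, where $\nabla^2$ is the Laplacian. Then $F(\lambda)=(1-\varepsilon\lambda^2)^{m_0}e^{-\lambda^2/2}$. Each $(\nabla^2)^j\varphi/\varphi$ is a monic polynomial in $|z|^2$ and is therefore bounded below. So for small $\varepsilon>0$, $k/\varphi$ is a positive polynomial in $|z|^2$. $\square$
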